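# SHARP LOCAL DEPENDENCE EXPONENTS AND MEAN SQUARE PROPERTIES OF THE NAIVE DENSITY ESTIMATE FOR GAUSSIAN SPATIAL FUNCTIONAL RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the best exponent in the local dependency condition for Gaussian random fields with values in a Banach space. The probability that all observations on a finite set of sites fall in one small ball is at most the probability of the ball raised to a capacity of the sites. If $\rho$ is the correlation between sites, the capacity is asymptotically that of the kernel $\rho^2$ at Cameron–Martin centers, $(2\rho+\rho^2)/3$ at almost every center, and $\rho$ at arbitrary centers. All three are optimal. The proof rests on a decoupling inequality for convex sets. We deduce sharp bounds on the limiting mean square error of the naive density estimate, without mixing assumptions.

Key Words: Kernel density estimation; Spatial process; Functional random variables; Small ball probabilities; Decoupling.

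## 1. Introduction

The naive density estimate counts the observations lying in a small ball $B^x_r$ around a point $x$. For spatial data, its variance depends on how often two sites visit that ball together. Basse, Dabo-Niang and Diop (2008) control this by a local dependency condition, their (6). They write it as an equality and use it as the bound

$$P\big[(X_{\mathbf i},X_{\mathbf j})\in B^x_r\times B^x_r\big]\le\mu(B^x_r)^{1+\varepsilon_1},\qquad \mathbf i\ne\mathbf j, \tag{1}$$

where $\mu$ is the reference measure. See Ferraty and Vieu (2006) and Dabo-Niang and Yao (2013) for the surrounding theory. In finite dimension, bounded joint densities give $\varepsilon_1=1$ up to a constant factor. In infinite dimension, the law of a pair is often singular with respect to the product of its marginals, and the exponent is postulated.

We ask what $\varepsilon_1$ is for a Gaussian field, and whether it depends on $x$. If distinct sites have correlation at most $\rho<1$, then (1) holds for small $r$ whenever $\varepsilon_1$ is below the following value. No value can be increased.

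| Center $x$ | Critical value of $\varepsilon_1$ |
|---|---|
| arbitrary | $\dfrac{1-\rho}{1+\rho}$ |
| almost every point for the law of the data | $\dfrac{3-2\rho-\rho^2}{3+2\rho+\rho^2}$ |
| in the Cameron–Martin space | $\dfrac{1-\rho^2}{1+\rho^2}$ |

We prove this for every norm, together with its analogue for any number of sites. The main tool is Theorem 1. It splits the cost $-\log P(X\in A)$ of a convex set into a part carried by the barycenter and a remainder. The first parts interact through the correlations, and the remainders only through their squares.

The bound in the first row is the hypercontractive inequality of Nelson (1973). Versions for several sites are due to Klein, Landau and Shucker (1982) and Chen, Dafnis and Paouris (2015). They hold for all Borel sets and involve the first power of the correlations. Bez, Nakamura and Tsuji (2022) improve the multiplicative constant under convexity assumptions, with Nelson's exponents. Fathi, Indrei and Ledoux (2016) halve the logarithmic Sobolev constant for centered measures with Poincaré constant one. This is the closest result we know: the case of two sites and one symmetric set can be derived from it by Gross's semigroup argument. Squared covariances also occur in the small ball estimates of Kuelbs, Li and Shao (1995). Dereich and Lifshits (2005) study a single randomly centered ball, and we borrow their use of concentration. We have not found Theorem 1, its symmetric case for several sites, or the second row of the table in the literature.

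Section 2 fixes the setting, Section 3 states the lemmas and Section 4 gives the results. All proofs are in Section 5.

## 2. Spatial density estimator

Let $\mathcal E\neq\{0\}$ be a separable Banach space and $B^x_r$ its closed ball of center $x$ and radius $r$. Let $(X_{\mathbf i},\ \mathbf i\in\mathbb Z^N)$ be a stationary centered Gaussian field in $\mathcal E$, whose marginal law $\nu$ has full support. We write $X$ for a variable of law $\nu$. The field is observed on $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, which has $\widehat{\mathbf n}$ sites, and limits are taken as $\min_k n_k\to\infty$.

Suppose $\nu=f\mu$, where $\mu$ is finite on balls. The naive estimate is

$$\hat f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}\,\mu(B^x_{r_{\mathbf n}})}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb 1_{B^x_{r_{\mathbf n}}}(X_{\mathbf i}).$$

**2.1. General assumptions and notation.** Statements involving $\mu$ concern points $x$ at which $f$ is continuous and positive. At such points $\nu(B^x_r)/\mu(B^x_r)\to f(x)$ as $r\to0$. A bandwidth sequence is *admissible* at $x$ if $r_{\mathbf n}\to0$ and $\widehat{\mathbf n}\mu(B^x_{r_{\mathbf n}})\to\infty$.

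Let $(H,|\cdot|)$ be the Cameron–Martin space of $\nu$. For $h\in H$, let $\hat h$ be the associated measurable linear functional, so that $\hat h(X)\sim\mathcal N(0,|h|^2)$. For a Borel set $A$ with $\nu(A)>0$, define its cost $\ell(A)$ and barycenter $b(A)\in H$ by

$$\ell(A)=-\log\nu(A),\qquad\langle b(A),h\rangle=E[\hat h(X)\mid X\in A].$$

Jensen's inequality gives $\langle b(A),h\rangle\le\ell(A)+|h|^2/2$, hence $|b(A)|^2\le2\ell(A)$. We put

$$\beta(A)=\Big(\ell(A)-\tfrac12|b(A)|^2\Big)^{1/2},\qquad w(A)=\frac{|b(A)|^2}{2\ell(A)}\in[0,1],$$

with $w(A)=0$ if $\ell(A)=0$.

**2.2. Dependency conditions.** The correlation at lag $\mathbf k$ is

$$\rho_{\mathbf k}=\sup\big\{\operatorname{Corr}(\xi(X_{\mathbf 0}),\eta(X_{\mathbf k})):\ \xi,\eta\in\mathcal E^*\setminus\{0\}\big\}\in[0,1].$$

For a finite nonempty set $S$ of sites and $w\in[0,1]$, define

$$K^w_{\mathbf{ij}}=w\rho_{\mathbf i-\mathbf j}+(1-w)\rho_{\mathbf i-\mathbf j}^2,\qquad \operatorname{Cap}_w(S)=\max_{t\in[0,\infty)^S}\Big\{2\sum_{\mathbf i}t_{\mathbf i}-\langle t,K^wt\rangle\Big\}.$$

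Equivalently, $1/\operatorname{Cap}_w(S)$ is the minimum of $\langle t,K^wt\rangle$ over probability vectors. So the capacity is continuous and nonincreasing in $w$. For two sites it equals $2/(1+\kappa)$, where $\kappa$ is the off-diagonal entry of $K^w$.

Two special classes serve to prove optimality. The field is *separable* if

$$\operatorname{Cov}(\xi(X_{\mathbf 0}),\eta(X_{\mathbf k}))=\rho_{\mathbf k}\operatorname{Cov}(\xi(X),\eta(X))\quad\text{for all }\xi,\eta\in\mathcal E^*.$$

It is *isotropic* if, in addition, $\rho_{\mathbf k}=\varrho(|\mathbf k|)$ with $\varrho$ nonincreasing. Examples are $\varrho(t)=(1+c\log(1+t^2))^{-a}$ with $a,c>0$. These functions are completely monotone in $t^2$, hence positive definite.

For a separable pair $(X,Y)$ with correlation $\rho$, we write

$$G_A(\rho)=P(X\in A,\,Y\in A)/\nu(A)^2.$$

## 3. Preliminary results

We use three standard facts.

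**(F1)** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\phi$, and let $A$ be closed and convex with $\gamma(A)>0$. There is a $1$-Lipschitz map $T_A:\mathbb R^d\to A$, the gradient of a convex function, that sends $\gamma$ to $\gamma(\cdot\mid A)$. Almost everywhere, $\phi(T_A)\det DT_A=\gamma(A)\phi$. See Caffarelli (2000), Cordero-Erausquin (2002) and McCann (1997).

**(F2)** Let $(X,Y)$ be jointly Gaussian with correlation at most $\rho$. Wiener chaoses of different orders are orthogonal. If $u(X)$ and $v(Y)$ belong to the chaos of order $m$, then $|Eu(X)v(Y)|\le\rho^m\|u\|_2\|v\|_2$. Equality holds for a separable pair of correlation $\rho$ when $u=v$ (Janson, 1997). In particular, $G_A$ is nondecreasing and

$$\big|P(X_{\mathbf 0}\in A,X_{\mathbf k}\in A)/\nu(A)^2-1\big|\le G_A(\rho_{\mathbf k})-1. \tag{2}$$

**(F3)** Gaussian measures are log-concave. If a Borel function $F$ is $1$-Lipschitz along $H$, then $\nu(|F-\int F\,d\nu|>u)\le2e^{-u^2/2}$ and $\operatorname{Var}_\nu F\le\int|\nabla_HF|^2d\nu$ (Bogachev, 1998).

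The first three lemmas take place in $\mathbb R^d$, with $\nu=\gamma$. On $[0,1]$ put

$$\psi(a)=-a-\log(1-a),\qquad g=\sqrt\psi .$$

The function $g$ is convex, because $2\psi\psi''\ge\psi'^2$ reduces to $\psi(a)\ge a^2/2$.

Let $\mathcal T$ be the convex set of $1$-Lipschitz gradients of convex functions. For $T\in\mathcal T$, the matrix $M_T=I-DT$ is almost everywhere symmetric with spectrum in $[0,1]$. Define

$$m_T=\int T\,d\gamma,\qquad\Xi_T=\Big(\frac{T-\mathrm{id}-m_T}{\sqrt2},\ g(M_T)\Big).$$

We measure $\Xi_T$ in the Hilbert space $\mathbb H=L^2_0(\gamma;\mathbb R^d)\oplus L^2(\gamma;\mathbb R^{d\times d})$, allowing $\|\Xi_T\|=\infty$. Here $L_0^2$ denotes centered functions, and matrices carry the Hilbert–Schmidt norm.

**Lemma 1.** *Let $A$ be closed and convex with $\gamma(A)>0$. If $T\in\mathcal T$ takes values in $A$, then $\ell(A)\le\frac12|m_T|^2+\|\Xi_T\|^2$. Equality holds for $T_A$, so that $m_{T_A}=b(A)$ and $\|\Xi_{T_A}\|=\beta(A)$.*

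This is the usual transport formula for entropy, as in Cordero-Erausquin (2002). The next two lemmas turn it into a bound that is linear in $m_T$ and $\|\Xi_T\|$.

**Lemma 2.** *Let $M$ be a random symmetric matrix with spectrum in $[0,1)$ and with $g(M)$ integrable. For every orthogonal projection $\Pi$,*

$$\|g(\Pi\,E[M]\,\Pi)\|_{HS}\le\|\Pi\,E[g(M)]\,\Pi\|_{HS}.$$

**Lemma 3.** *If $A$ and $T$ are as in Lemma 1 and $\|\Xi_T\|<\infty$, then*

$$\ell(A)\le\tfrac12\langle b(A),m_T\rangle+\beta(A)\|\Xi_T\|.$$

We now return to $\mathcal E$. The next lemma is where the three kinds of centers separate.

**Lemma 4.** *(i) If $x\in H$, then $|b(B^x_r)|\le|x|$ for all $r$. Hence $w(B^x_r)\to0$ as $r\to0$.*

*(ii) For $\nu$-almost every $x$, $\ \limsup_{r\to0}w(B^x_r)\le2/3$.*

**Lemma 5.** *Let $\nu(A)>0$ and $0\le\rho<1$.*

*(i) We have $\log G_A(\rho)\ge\dfrac{\rho}{1+\rho}|b(A)|^2$.*

*(ii) Let $e_1,\dots,e_d$ be orthonormal in $H$ and $0\le a\le1$. If $\sum_{j\le d}\hat e_j^{\,2}\le(1-a)d$ on $A$, then $\log G_A(\rho)\ge(\frac12-2\rho)\rho^2a^2d$.*

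## 4. Local dependence and mean square results

The first theorem does not use stationarity. The cost and barycenter of each set are computed under the law of its own variable.

**Theorem 1.** *Let $X_1,\dots,X_q$ be jointly Gaussian centered vectors in separable Banach spaces, with correlations $\rho_{ij}$ defined as in Section 2.2. Let $A_i$ be closed convex sets with $P(X_i\in A_i)>0$, and write $\ell_i,b_i,\beta_i$ for $\ell(A_i),b(A_i),\beta(A_i)$. For all $t_1,\dots,t_q\ge0$,*

$$-\log P(X_i\in A_i\text{ for all }i)\ \ge\ 2\sum_it_i\ell_i-\frac12\operatorname{Var}\Big(\sum_it_i\hat b_i(X_i)\Big)-\sum_{i,j}t_it_j\,\rho_{ij}^2\,\beta_i\beta_j. \tag{3}$$

**Corollary 1.** *(i) For every closed convex $A\subset\mathcal E$ with $\nu(A)>0$ and every finite set $S$ of sites,*

$$P(X_{\mathbf i}\in A\text{ for all }\mathbf i\in S)\le\nu(A)^{\operatorname{Cap}_{w(A)}(S)}. \tag{4}$$

*(ii) If the sets in Theorem 1 are symmetric and $\Lambda=\max_i\sum_j\rho_{ij}^2$, then*

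$$P(X_i\in A_i\text{ for all }i)\le\prod_iP(X_i\in A_i)^{1/\Lambda}.$$

**Remark 1.** Part (ii) is a converse to the Gaussian correlation inequality of Royen (2014), which bounds the same probability below by $\prod_iP(X_i\in A_i)$. For a real stationary Gaussian sequence it gives

$$P\Big(\max_{1\le i\le n}|X_i|\le a\Big)\le P(|X_1|\le a)^{\,n/\sum_{k\in\mathbb Z}\rho_k^2}.$$

The Klein–Landau–Shucker inequality has $\sum_k\rho_k$ in place of $\sum_k\rho_k^2$.

Define the local dependence exponent of $S$ at $x$ by

$$e_S(x)=\liminf_{r\to0}\frac{\log P(X_{\mathbf i}\in B^x_r\text{ for all }\mathbf i\in S)}{\log\nu(B^x_r)}.$$

**Theorem 2.** *For every finite nonempty $S$:*

*(i) $e_S(x)\ge\operatorname{Cap}_1(S)$ for every $x$;*

*(ii) $e_S(x)\ge\operatorname{Cap}_{2/3}(S)$ for $\nu$-almost every $x$;*

*(iii) $e_S(x)\ge\operatorname{Cap}_0(S)$ for every $x\in H$.*

*One Gaussian law $\nu_*$ on a Hilbert space attains all three bounds. For every separable field with marginal $\nu_*$, and every $S$ such that $(\rho_{\mathbf i-\mathbf j})_{\mathbf i,\mathbf j\in S}$ is invertible, equality holds in (i) on a dense set, in (ii) almost everywhere, and in (iii) on all of $H$.*

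**Remark 2.** For two sites, $\operatorname{Cap}_w-1=(1-\kappa)/(1+\kappa)$, which gives the table in the introduction. The bound (1) is uniform over pairs of sites, since $w(B^x_r)$ in (4) does not depend on them.

For the mean square error, put

$$\tau_1=\limsup_{|\mathbf k|\to\infty}\ \rho_{\mathbf k}\log(|\mathbf k|^N),\qquad\tau_2=\limsup_{|\mathbf k|\to\infty}\ \rho_{\mathbf k}^2\log(|\mathbf k|^N).$$

The requirement $\tau_1=0$ is the condition of Berman (1964) from extreme value theory.

**Theorem 3.** *Suppose $\rho_{\mathbf k}<1$ for $\mathbf k\ne\mathbf 0$. For every admissible bandwidth,*

$$\limsup_{\mathbf n}E\big(\hat f_{\mathbf n}(x)-f(x)\big)^2\le f(x)^2(e^c-1), \tag{5}$$

*where one may take $c=2\tau_1$ at every $x$, $\ c=\frac43\tau_1$ at $\nu$-almost every $x$, and $c=2\tau_2$ at every $x\in H$. If $c=0$ and $r_{\mathbf n}\to0$, the estimate is mean square consistent at $x$ if and only if $\widehat{\mathbf n}\mu(B^x_{r_{\mathbf n}})\to\infty$. None of the three constants $2$, $\frac43$, $2$ can be lowered.*

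For Brownian curves, the conditions $\tau_1=0$ and $\tau_2=0$ are also necessary.

**Theorem 4.** *Let $\nu$ be Wiener measure on $C_0[0,1]$ or $L^2[0,1]$, and let the field be isotropic with $\varrho(1)<1$.*

*(i) For $\nu$-almost every $x$, all admissible bandwidths give mean square consistency at $x$ if and only if $\varrho(t)\log t\to0$.*

*(ii) For every $x\in H$, they all do so if and only if $\varrho(t)^2\log t\to0$.*

### 4.1. Conclusion

For Gaussian fields the local dependency condition follows from the correlations, and its exponent depends on the center through the barycenter of the ball. The dependence has a statistical effect. Take a Brownian field with $\varrho(t)\asymp(\log t)^{-a}$ and $1/2<a\le1$. The usual bandwidth conditions then ensure consistency at every curve of finite energy, but fail to do so at almost every Brownian path. Our exponents are optimal over all Gaussian laws. We do not compute the exact exponent for a particular law such as Wiener measure.

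## 5. Appendix

**Proof of Lemma 1.** We may assume $\|\Xi_T\|<\infty$, so that $DT$ is positive definite almost everywhere. The map $T$ is injective on the set where this holds. Indeed, if $T(y)=T(z)$ with $y\ne z$, the potential of $T$ is affine on $[y,z]$, and so $\langle DT(y)(z-y),z-y\rangle=0$.

Put $\Theta(y)=\frac12(|T(y)|^2-|y|^2)-\log\det DT(y)$. The area formula and Jensen's inequality give

$$\gamma(A)\ge\int\phi(T)\det DT\,dy=\int e^{-\Theta}d\gamma\ge\exp\Big(-\int\Theta\,d\gamma\Big).$$

Integration by parts gives $\int\langle y,T(y)-y\rangle\,d\gamma=-\int\operatorname{tr}M_T\,d\gamma$. Therefore

$$\int\Theta\,d\gamma=\frac12\int|T-\mathrm{id}|^2d\gamma+\int\operatorname{tr}\psi(M_T)\,d\gamma=\frac12|m_T|^2+\|\Xi_T\|^2 .$$

For $T=T_A$, (F1) says that $\Theta=\ell(A)$ almost everywhere. □

**Proof of Lemma 2.** Let $(v_k)$ be an orthonormal basis of the range of $\Pi$ consisting of eigenvectors of $\Pi E[M]\Pi$. Apply Jensen's inequality to the averaged spectral measure of $M$ at $v_k$:

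$$0\le g(\langle v_k,E[M]v_k\rangle)\le\langle v_k,E[g(M)]v_k\rangle .$$

Square and sum over $k$. Since $g(0)=0$, the left side gives $\|g(\Pi E[M]\Pi)\|_{HS}^2$. The right side gives at most $\|\Pi E[g(M)]\Pi\|_{HS}^2$. □

**Proof of Lemma 3.** For $0\le s\le1$, the map $T_s=(1-s)T_A+sT$ belongs to $\mathcal T$ and takes values in $A$. Lemma 2, with $\Pi=I$ and a two-point distribution, gives

$$\|\Xi_{T_s}\|\le\|(1-s)\Xi_{T_A}+s\Xi_T\|\le(1-s)\beta(A)+s\|\Xi_T\|.$$

By Lemma 1,

$$\ell(A)\le\tfrac12|(1-s)b(A)+s\,m_T|^2+\big((1-s)\beta(A)+s\|\Xi_T\|\big)^2,$$

with equality at $s=0$. The derivative of the right side at $0$ is thus nonnegative. This reads

$$\langle b(A),m_T\rangle+2\beta(A)\|\Xi_T\|\ge|b(A)|^2+2\beta(A)^2=2\ell(A).\qquad\square$$

**Proof of Lemma 4.** Write $\ell_r(x)$ and $b_r(x)$ for the cost and barycenter of $B^x_r$. Let $\Sigma_r(x)$ be the operator on $H$ with quadratic form $\operatorname{Var}(\hat h(X)\mid X\in B^x_r)$. The Cameron–Martin formula gives

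$$\ell_r(x+h)=\ell_r(x)+\tfrac12|h|^2-\log E\big[e^{-\hat h(X)}\mid X\in B^x_r\big],\qquad h\in H. \tag{6}$$

So $\ell_r$ is smooth along $H$, with gradient $b_r$ and Hessian $I-\Sigma_r$. By log-concavity, $\ell_r(x)$ is convex in $(x,r)$. Hence $0\le I-\Sigma_r\le I$, and $b_r$ is $1$-Lipschitz along $H$. It is also odd, so $b_r(0)=0$. Since $\ell_r(x)\to\infty$ as $r\to0$, (i) follows.

For (ii), note that $\ell_r(x)$ is the relative entropy of $\nu(\cdot\mid B^x_r)$ with respect to $\nu$. Let $(e_j)$ be an orthonormal basis of $H$. The relative entropy does not increase when we pass to the law of $(\hat e_1,\dots,\hat e_d)$. Nor does it increase when we replace that law by the Gaussian law with the same mean $m$ and covariance $C$. This last law has relative entropy $\frac12|m|^2+\frac12\operatorname{tr}\psi(I-C)$. Using $\psi(a)\ge a^2/2$ and letting $d$ increase, we obtain

$$\ell_r\ge\tfrac12|b_r|^2+\tfrac14\|I-\Sigma_r\|_{HS}^2 .$$

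Each coordinate of $b_r$ is odd, hence centered under $\nu$. Summing the Poincaré inequality of (F3) over these coordinates gives $\int|b_r|^2d\nu\le\int\|I-\Sigma_r\|_{HS}^2d\nu$. Consequently

$$\int|b_r|^2d\nu\le\frac43\int\ell_r\,d\nu. \tag{7}$$

It remains to pass from means to almost every $x$. The functions $|b_r|$ and $\sqrt{2\ell_r}$ are $1$-Lipschitz along $H$, the latter because $|b_r|^2\le2\ell_r$. So $\int\ell_r\,d\nu$ is finite. It is convex in $r$, hence continuous, and it increases to infinity as $r\downarrow0$. For large integers $k$, choose $r_k\downarrow0$ with $\int\ell_{r_k}d\nu=k$. By (7), (F3) and the Borel–Cantelli lemma, almost every $x$ satisfies

$$\ell_{r_k}(x)=k+o(k),\qquad|b_{r_k}(x)|^2\le\tfrac43k+o(k).$$

Let $r_{k+1}\le r\le r_k$ and $\Delta=\ell_r(x)-\ell_{r_k}(x)$. By monotonicity, $0\le\Delta=o(k)$. Convexity and (6) give

$$\log E[e^{\hat h(X)}\mid X\in B^x_{r_k}]\le\langle b_{r_k}(x),h\rangle+\tfrac12|h|^2.$$

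Also $\nu(\cdot\mid B^x_r)\le e^\Delta\,\nu(\cdot\mid B^x_{r_k})$. Jensen's inequality then gives $\langle b_r(x)-b_{r_k}(x),h\rangle\le\Delta+\frac12|h|^2$ for all $h$. Thus $|b_r(x)-b_{r_k}(x)|^2\le2\Delta=o(k)$, which proves (ii). □

**Proof of Lemma 5.** Write $X=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z'$ and $Y=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z''$, where $Z,Z',Z''$ are independent with law $\nu$. Then $G_A(\rho)=E[P(X\in A\mid Z)^2]/\nu(A)^2$. By the Cauchy–Schwarz inequality, for positive $F\in L^2(\nu)$,

$$G_A(\rho)\ge E[F(Z)\mid X\in A]^2\big/E[F(Z)^2].$$

Given $X$, the variable $Z$ has the law of $\sqrt\rho\,X+\sqrt{1-\rho}\,Z''$.

For (i), take $F=e^{\hat h}$. Jensen's inequality gives $\log G_A(\rho)\ge2\sqrt\rho\,\langle b(A),h\rangle-(1+\rho)|h|^2$. Choose $h=\sqrt\rho\,b(A)/(1+\rho)$.

For (ii), take $F=\exp(-\frac t2\sum_{j\le d}\hat e_j^{\,2})$ with $t\ge0$, and put $v=1+t(1-\rho)$. We get

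$$\frac1d\log G_A(\rho)\ge\frac12\log(1+2t)-\log v-\frac{t\rho(1-a)}v\ \ge\ -\frac{t^2}2+\frac{t\rho a}{1+t}-t^2\rho^2 .$$

The second step uses $\frac{(1+t)^2}{1+2t}\le e^{t^2}$, $\ \log\frac{1+t}v\ge\frac{t\rho}{1+t}$ and $\frac1v\le\frac1{1+t}+t\rho$. Choose $t=\rho a$. □

**Proof of Theorem 1.** *Finite dimension.* Let $Z$ have law $\gamma$ on $\mathbb R^d$. Let $X_i=\Pi_iZ$, where $\Pi_i$ is the orthogonal projection onto a subspace $E_i\supset A_i$, and suppose $\|\Pi_i\Pi_j\|\le\rho_{ij}$. Put $A=\bigcap_i\Pi_i^{-1}A_i$. We may assume $\gamma(A)>0$.

Let $T=T_A$ and $\Xi=\Xi_T$. Average $T$ over the directions orthogonal to $E_i$:

$$T_i(y)=\int\Pi_i\,T\big(y+(I-\Pi_i)z\big)\,d\gamma(z),\qquad y\in E_i .$$

This map is $1$-Lipschitz, and it is the gradient on $E_i$ of the averaged convex potential. It takes values in $A_i$, because $A_i$ is closed and convex. With $\mathbb E_i$ denoting conditional expectation given $\Pi_iZ$, we have

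$$m_{T_i}=\Pi_ib(A),\qquad T_i-\mathrm{id}-m_{T_i}=\Pi_i\,\mathbb E_i[T-\mathrm{id}-m_T],\qquad M_{T_i}=\Pi_i\,\mathbb E_i[M_T]\,\Pi_i .$$

Define an orthogonal projection $Q_i$ of $\mathbb H$ by

$$Q_i(u,M)=\big(\Pi_i\,\mathbb E_i[u],\ \Pi_i\,\mathbb E_i[M]\,\Pi_i\big).$$

Lemma 2, applied conditionally, gives $\|\Xi_{T_i}\|\le\|Q_i\Xi\|$. By Lemma 3 in $E_i$,

$$2\ell_i\le\langle b_i,b(A)\rangle+2\beta_i\|Q_i\Xi\|. \tag{8}$$

We claim that $\|Q_iQ_j\|\le\rho_{ij}^2$. On the first summand of $\mathbb H$, the operator is $\mathbb E_i\mathbb E_j\otimes\Pi_i\Pi_j$. By (F2), $\mathbb E_i\mathbb E_j$ has norm at most $\rho_{ij}$ on centered functions. On the second summand, the operator is $\mathbb E_i\mathbb E_j\otimes\Pi_i\Pi_j\otimes\Pi_i\Pi_j$. Each case supplies two factors $\rho_{ij}$, as claimed.

Let $\zeta_i=Q_i\Xi/\|Q_i\Xi\|$, or $\zeta_i=0$ if $Q_i\Xi=0$. Then $\langle\zeta_i,\Xi\rangle=\|Q_i\Xi\|$ and $\langle\zeta_i,\zeta_j\rangle\le\rho_{ij}^2$. Put $v=\sum t_ib_i$ and $\zeta=\sum t_i\beta_i\zeta_i$. Multiplying (8) by $t_i$ and summing,

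$$2\sum_it_i\ell_i\le\langle v,b(A)\rangle+2\langle\zeta,\Xi\rangle\le\tfrac12|v|^2+\|\zeta\|^2+\Big(\tfrac12|b(A)|^2+\|\Xi\|^2\Big).$$

The last bracket equals $\ell(A)$ by Lemma 1. Moreover, $|v|^2$ is the variance in (3), and $\|\zeta\|^2\le\sum t_it_j\rho_{ij}^2\beta_i\beta_j$. This proves (3).

*General case.* Each $A_i$ is a countable intersection of closed half-spaces. Let $A_i^m$ be the intersection of the first $m$. The real Gaussian variables that define the events $\{X_i\in A_i^m\}$ span a finite-dimensional Euclidean space, with covariance as inner product. Those attached to $X_i$ span a subspace $E_i$, and $\|\Pi_i\Pi_j\|\le\rho_{ij}$. Hence (3) holds for the sets $A_i^m$.

As $m\to\infty$, all the probabilities converge. The variable $\hat b_i(X_i)$ is the projection of $\mathbb 1_{A_i}(X_i)/P(X_i\in A_i)$ on the first chaos, and likewise for $A_i^m$. So these variables converge in $L^2$, and (3) passes to the limit. □

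**Proof of Corollary 1.** The variance in (3) is at most $\sum t_it_j\rho_{ij}|b_i||b_j|$. In case (i), the right side of (3) is therefore at least $\ell(A)\,(2\sum t_{\mathbf i}-\langle t,K^{w(A)}t\rangle)$. Maximize over $t$.

In case (ii), $b_i=0$ and $\beta_i^2=\ell_i$, so $\sum\rho_{ij}^2\beta_i\beta_j\le\Lambda\sum\ell_i$. Take $t_i=1/\Lambda$. □

**Proof of Theorem 2.** The three inequalities follow from (4), Lemma 4, and the continuity and monotonicity of the capacity.

*The extremal law.* Let $d_k=2^{4^k}$ for $k\ge1$. Consider the Hilbert space of sequences $y=(y_k)$ with $y_k\in\mathbb R^{d_k}$ and

$$\|y\|^2=\sum_kd_k^{-2}|y_k|^2<\infty .$$

Let $\nu_*$ be the law under which all coordinates are independent standard normal variables. Then $H=\{x:\sum|x_k|^2<\infty\}$.

Fix $x$ such that $s_k=|x_k|^2/d_k$ is $O(k)$ and tends to some $s\in[0,\infty]$. Put $w=2s/(1+2s)$, with $w=1$ if $s=\infty$. Points of $H$ have $w=0$. Almost every point has $s=1$, hence $w=2/3$. The points with $s_k=k$ for all large $k$ are dense and have $w=1$. It suffices to prove $e_S(x)\le\operatorname{Cap}_w(S)$.

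Put $u_k=d_k^{1/4}=d_{k-1}$ and $\sigma_k^2=d_k(2+4s_k)$. For large $k$, define

$$r_k^2=\frac{d_k(1+s_k)-\sigma_ku_k}{d_k^2},\qquad V_{k,\mathbf i}=\frac{d_k(1+s_k)-|X_{\mathbf i,k}-x_k|^2}{\sigma_ku_k}.$$

Then $r_k\to0$.

*Deviations of block $k$.* For $t\in\mathbb R^S$, the variable $u_k^2\langle t,V_k\rangle$ is a centered Gaussian polynomial of degree two. Its variance is

$$u_k^2\sum_{\mathbf i,\mathbf j}t_{\mathbf i}t_{\mathbf j}\,\frac{\rho_{\mathbf i-\mathbf j}^2+2s_k\rho_{\mathbf i-\mathbf j}}{1+2s_k}=u_k^2\big(\langle t,K^wt\rangle+o(1)\big).$$

Diagonalize it as $\sum_j\big(a_j(Z_j^2-1)+c_jZ_j\big)$ with independent standard normal $Z_j$. Here $\max|a_j|=O(u_k/\sigma_k)\to0$. The logarithm of its exponential moment is

$$\sum_j\Big(-a_j-\tfrac12\log(1-2a_j)+\frac{c_j^2}{2(1-2a_j)}\Big),$$

which is $\frac12+o(1)$ times the variance. Thus $u_k^{-2}\log Ee^{u_k^2\langle t,V_k\rangle}\to\frac12\langle t,K^wt\rangle$.

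This limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $V_k$ satisfies a large deviation principle with speed $u_k^2$ and with the Legendre transform $J$ of the limit as rate function. In particular $J(K^wt)=\frac12\langle t,K^wt\rangle$.

Since $X_{\mathbf i}\in B^x_{r_k}$ implies $V_{k,\mathbf i}\ge1$, we obtain

$$\ell(B^x_{r_k})\ge(\tfrac12-o(1))\,u_k^2. \tag{9}$$

*The joint probability.* Fix $\delta>0$ and consider three independent events, each imposed at all $\mathbf i\in S$:

(a) $V_{k,\mathbf i}>1+\delta$;

(b) $\sum_{j<k}|X_{\mathbf i,j}-x_j|^2\le d_k^{-2}$;

(c) $\sum_{j>k}d_j^{-2}|X_{\mathbf i,j}-x_j|^2\le d_k^{-2}$.

As soon as $\delta\sigma_ku_k\ge2$, they imply that every $X_{\mathbf i}$, $\mathbf i\in S$, lies in $B^x_{r_k}$.

A maximizer $t^*$ in the definition of the capacity satisfies $K^wt^*\ge1$ coordinatewise and $\langle t^*,K^wt^*\rangle=\operatorname{Cap}_w(S)$. The point $(1+2\delta)K^wt^*$ lies in the open set described by (a). So (a) has probability at least $\exp\big(-\frac12(1+2\delta)^2\operatorname{Cap}_w(S)u_k^2-o(u_k^2)\big)$.

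Event (b) concerns a Gaussian vector of dimension $O(u_k)$, whose covariance eigenvalues stay between two positive constants. The target point has squared length $O(ku_k)$. Integrating the density over a cube of side $d_k^{-2}$ around that point gives the lower bound $\exp(-O(u_k(k+\log d_k)))=e^{-o(u_k^2)}$.

Event (c) has probability tending to one by Markov's inequality, since each sum has mean $O(kd_k^{-4})$.

As $\delta$ is arbitrary,

$$-\log P(X_{\mathbf i}\in B^x_{r_k}\text{ for all }\mathbf i\in S)\le\big(\tfrac12\operatorname{Cap}_w(S)+o(1)\big)u_k^2. \tag{10}$$

Now (9) and (10) give $e_S(x)\le\operatorname{Cap}_w(S)$. □

**Proof of Theorem 3.** Write $B=B^x_{r_{\mathbf n}}$, $p=\nu(B)$, $\ell=\ell(B)$ and $n=\widehat{\mathbf n}$. Let $U$ be the number of observations in $B$, and put $R=\operatorname{Var}(U)/(np)^2$. If $r_{\mathbf n}\to0$, then

$$E(\hat f_{\mathbf n}(x)-f(x))^2=(f(x)^2+o(1))R+o(1).$$

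By (2),

$$\Big|R-\frac{1-p}{np}\Big|\le\frac1{n^2}\sum_{\mathbf i\ne\mathbf j}\big(G_B(\rho_{\mathbf i-\mathbf j})-1\big). \tag{11}$$

For two sites, (4) gives $\log G_B(\rho)\le2\kappa\ell/(1+\kappa)$ with $\kappa=w(B)\rho+(1-w(B))\rho^2$. Hence

$$\log G_B(\rho)\le\min\Big\{\frac{2\rho}{1+\rho}\,\ell,\ \ \rho|b(B)|^2+2\rho^2\ell\Big\}. \tag{12}$$

Assume $c<\infty$, so that $\rho_{\mathbf k}\to0$. Assume also $np\ge1/2$, so that $\ell\le\log2n$. Fix $\delta\in(0,1)$ and split the lags in (11) into three groups.

First, there are finitely many nonzero lags with $\rho_{\mathbf k}>\delta/4$. By (12), each contributes at most $(np)^{-1}p^{(1-\rho_{\mathbf k})/(1+\rho_{\mathbf k})}$, which tends to zero.

Second, there are $O(n^{1-\delta})$ other lags with $|\mathbf k|^N\le n^{1-\delta}$. Together they contribute $O(n^{-\delta}(2n)^{\delta/2})=o(1)$.

Third, on the remaining lags, $\log(|\mathbf k|^N)>(1-\delta)\log n$. If $\tau_1<\infty$, then (12) gives, uniformly on these lags,

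$$\log G_B(\rho_{\mathbf k})\le\frac{2w(B)\tau_1}{1-\delta}+o(1).$$

If $x\in H$ and $\tau_2<\infty$, then (12) and Lemma 4(i) give the bound $2\tau_2/(1-\delta)+o(1)$ instead.

Using $w(B)\le1$ or Lemma 4(ii), and letting $\delta\to0$, we obtain

$$\limsup\big|R-1/(np)\big|\le e^c-1.$$

This proves (5). If $c=0$, it gives $R=1/(np)+o(1)$ along the indices with $np\ge1/2$. Along the other indices, $EU^2\ge EU$ gives $R\ge1/(np)-1>1$. So $R\to0$ if and only if $np\to\infty$.

*Optimality.* For an isotropic field observed on a cube of side $L$, the monotonicity of $G_B$ gives

$$R\ge G_B\big(\varrho(\sqrt N L)\big)-1. \tag{13}$$

Take $\mu=\nu=\nu_*$, with $x$, $w$ and $r_k$ as in the proof of Theorem 2, and put $B_k=B^x_{r_k}$. By (9) and (10) for one site, $\ell(B_k)\sim u_k^2/2$. Now compare (10) with (4) for a separable pair of correlation $1/2$. The capacity of this pair is strictly decreasing in $w$, so $\liminf w(B_k)\ge w$.

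Let $L_k=\lceil(k/\nu_*(B_k))^{1/N}\rceil$, and use $r_{\mathbf n}=r_k$ when $L_k^N\le\widehat{\mathbf n}<L_{k+1}^N$. This bandwidth is admissible, and $\log(L_k^N)\sim\ell(B_k)$.

If $\varrho(t)\log(t^N)\to\tau_1\in(0,\infty)$, then (13) and Lemma 5(i) give $\limsup R\ge e^{2w\tau_1}-1$. This is equality in (5) for $w=1$ and for $w=2/3$.

If $\varrho(t)^2\log(t^N)\to\tau_2\in(0,\infty)$, take $x=0$. Apply Lemma 5(ii) to block $k$ with $a=\sigma_ku_k/d_k$. Since $a^2d_k=2u_k^2\sim4\ell(B_k)$, we get $\limsup R\ge e^{2\tau_2}-1$. □

**Proof of Theorem 4.** Sufficiency follows from Theorem 3.

For necessity, first note that $\ell(B^x_r)=O(r^{-2})$ at the points considered. In the uniform norm, $r^2\ell(B^x_r)$ has a finite limit for almost every $x$ (Dereich and Lifshits, 2005, Theorem 6.1). For $x\in H$, (6) and Jensen's inequality give $\ell(B^x_r)\le\ell(B^0_r)+|x|^2/2$, and classically $r^2\ell(B^0_r)\to\pi^2/8$. The $L^2$ balls are larger, so the same upper bounds apply to them.

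The Karhunen–Loève expansion gives $\|y\|_{L^2}^2=\sum_j\lambda_j\hat e_j(y)^2$, where $(e_j)$ is an orthonormal basis of $H$ and $\lambda_j\ge(\pi j)^{-2}$. Let $d=\lfloor(2\pi r)^{-2}\rfloor$. In either norm,

$$\sum_{j\le d}\big(\hat e_j(y)-\hat e_j(x)\big)^2\le\pi^2d^2r^2\le d/4\qquad\text{for }y\in B^x_r. \tag{14}$$

For almost every $x$, we have $\sum_{j\le d}\hat e_j(x)^2\sim d$. So (14) gives $|b(B^x_r)|^2\ge d/9$ for small $r$. By Lemma 5(i), there is $c_x>0$ with

$$\log G_{B^x_r}(\rho)\ge c_x\,\rho\,\ell(B^x_r).$$

For $x\in H$ and small $r$, (14) gives $\sum_{j\le d}\hat e_j^{\,2}\le d/2$ on $B^x_r$. By Lemma 5(ii) and the monotonicity of $G$, there is $c_x>0$ with

$$\log G_{B^x_r}(\rho)\ge c_x\min(\rho,1/8)^2\,\ell(B^x_r).$$

Choose $r_{\mathbf n}$ so that $\nu(B^x_{r_{\mathbf n}})=\widehat{\mathbf n}^{-1/2}$. This bandwidth is admissible, and $\ell(B^x_{r_{\mathbf n}})=\frac N2\log L$ on a cube of side $L$. If $\varrho(t)\log t$ does not tend to zero, then neither does $\varrho(\sqrt NL)\log L$, since $\varrho$ is monotone. The first bound and (13) then give $\limsup R>0$ for almost every $x$. In the same way, if $\varrho(t)^2\log t$ does not tend to zero, the second bound gives $\limsup R>0$ for every $x\in H$. □
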